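# Optimal Revision and Proper Learning of Projective DNF

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal mistake bound for revising $k$-projective DNF at distance $e\le D=\binom n{k+1}$ is shown to be $\Theta(e\log(2D/e))$, for all $k\le n^{1-\varepsilon}$. Tight bounds for the exclusion dimension and an efficient proper query learning algorithm are also given.

## 1 Introduction

A $k$-projective DNF ($k$-PDNF) describes a Boolean function whose true vectors are covered by subcubes of codimension $k$, on each of which the function is a conjunction. Valiant [13] introduced these formulas and learned them with two levels of Littlestone's Winnow algorithm [8]. Sloan, Szörényi and Turán [11] extended this to *revision*, where the learner is given a formula that is $e$ edit operations away from the target. Their revision theorem [11, Theorem 22] gives $O(ek\log n)$ mistakes. It has been extended to noisy data [10] (see also [12]), but we know of no later improvement of the bound.

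Our main result determines the optimal mistake bound at every distance. Let $D=\binom n{k+1}$ and $k\le n^{1-\varepsilon}$. We give an algorithm that makes $O(e\log(2D/e))$ mistakes if $e\le D$, and $O(D)$ mistakes on every target. We also prove matching lower bounds. The constants depend only on $\varepsilon$. The algorithm need not know $e$, and its running time is polynomial in $n$ and the number of projections. The gain over [11] increases with $e$ and reaches a factor of order $k\log n$ at $e=D$. The lower bound shows that for $e\le D^{1-\Omega(1)}$ only a constant factor can be gained in the worst case.

The difficulty is that there are about $n2^k\binom nk$ possible edits. Counting nearby formulas, or tuning the initial weights of Winnow, puts this quantity inside the logarithm. That loses a factor of order $k$ when $e$ is close to $D$. We avoid the loss by placing two filters in front of the two-level algorithm of [11, 13]. An extremal lemma shows that the filters rarely err, and an instance that passes both involves few active weights. To handle those instances we borrow two further ideas: mistake bounds in terms of active attributes, from the infinite attribute model [4], and a lower limit on the weights, as used by Auer and Warmuth [2].

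We also close the gap in the bounds of [11, Theorem 9] for the *exclusion dimension* of $k$-PDNF. Those bounds are $3\binom nk+1$ from above and, for $n\ge4k(k+1)$, $\binom{\lfloor n/4\rfloor}k-1$ from below, so they differ by a factor exponential in $k$. We show that the exclusion dimension is $\Theta(\binom nk)$, with absolute constants, for all $1\le k\le n-2$. It is $(1+o(1))\binom nk$ for $3\le k=o(n^{1/6})$.

Finally, [11] shows that $O(n2^k\binom nk^2)$ membership and proper equivalence queries suffice to learn $k$-PDNF, and asks for a computationally efficient algorithm. We give one. For fixed $k$ it also reduces the number of queries from $O(n^{2k+1})$ to the optimal $O(n^{k+1})$. In contrast, for fixed $k\ge3$, proper *revision* needs $(1-o(1))\binom nk$ queries even at distance one.

Section 2 fixes notation, and Section 3 proves the extremal lemma. The exclusion dimension is treated in Section 4 and proper learning in Section 5. Section 6, which is independent of these two sections, contains the main result. Section 7 lists open problems.

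## 2 Preliminaries

Throughout, $1\le k<n$, logarithms are binary, and
$$B=\binom nk,\qquad D=\binom n{k+1},\qquad \binom n{\le j}=\sum_{i=0}^j\binom ni .$$
The set of true vectors of $f$ is $T(f)$. A *$j$-conjunction* is a conjunction of literals on $j$ distinct variables, and a *projection* is a $k$-conjunction. We identify a conjunction with its set of literals and write $\top$ for the empty one. Put $x_I=\bigwedge_{i\in I}x_i$ and $\bar x_I=\bigwedge_{i\in I}\bar x_i$. A *cube* is the set of true vectors of a conjunction.

A *$k$-PDNF* is a formula $\varphi=\bigvee_{\rho\in R}\rho\cdot t_\rho$, where $R$ is a set of projections, each $t_\rho$ is a conjunction, and
$$\rho\varphi\equiv\rho t_\rho\qquad\text{for every }\rho\in R. \tag{1}$$
The functions with such a formula are *$k$-projective*, and they form the class $k\text{-PDNF}_n$. Any disjunction of $k$-conjunctions is a $k$-PDNF, with all $t_\rho=\top$.

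A vector $\mathbf x\in T(f)$ is *deviant* if there is no projection $\rho$ such that $\rho(\mathbf x)=1$ and $T(f)\cap T(\rho)$ is a cube. By [11, Lemma 7], $f$ is $k$-projective if and only if it has no deviant vector. We say that $\rho$ *isolates* $\mathbf x$ if $T(f)\cap T(\rho)=\{\mathbf x\}$. An isolated vector is not deviant.

In the mistake bound model the learner predicts the target's value on each of a sequence of instances, and is told the correct value after each prediction. A wrong prediction 0 is a *false negative*, and a wrong prediction 1 is a *false positive*.

A membership query asks for the target's value at a vector. An equivalence query proposes a hypothesis, and receives a counterexample unless the hypothesis is correct. It is *proper* if the hypothesis is a $k$-PDNF. Query algorithms are deterministic.

## 3 Sequences with many new conjunctions

Given a sequence of vectors $\mathbf x_1,\dots,\mathbf x_M$, call a conjunction *new at* $\mathbf x_i$ if it is satisfied by $\mathbf x_i$ and by no earlier vector. We start with a standard dimension argument (see [3] for the method).

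**Lemma 1** *If at each of $\mathbf x_1,\dots,\mathbf x_M$ there is a new $j$-conjunction over a given set $W$ of variables, then $M\le\binom{|W|}{\le j}$.*

**PROOF.** Choose one such conjunction for each vector. Their values on the sequence form a triangular matrix with unit diagonal. Hence they are linearly independent real multilinear polynomials of degree at most $j$ in the variables $W$. □

**Corollary 2** *Let $\varphi=\bigvee_{\rho\in R}\rho t_\rho$ be a $k$-PDNF, and let $R^*\subseteq R$ be a minimal set whose terms cover $T(\varphi)$. Then $|R^*|\le\binom n{\le k}$.*

**PROOF.** Each term indexed by $R^*$ has a true vector that satisfies no other such term. By (1), this vector satisfies no other projection in $R^*$. Apply Lemma 1 to these vectors. □

The bound improves by a power of $L$ if every vector has $L$ new conjunctions. We obtain this from Lemma 1 by random sampling, in the spirit of Clarkson and Shor [5].

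**Lemma 3** *Let $c,j,L$ be positive integers with $3j\le n^{1-2/c}$. If at each of $\mathbf x_1,\dots,\mathbf x_M\in\{0,1\}^n$ there are at least $L$ new $j$-conjunctions, then*
$$M\le4\binom njL^{-1/c}.$$

**PROOF.** If $0<p\le1$ and $pn\ge3j$, then
$$\sum_{i=0}^j\binom nip^i\le2\binom njp^j, \tag{2}$$
because the ratio of each summand to the next is at most $j/((n-j+1)p)\le1/2$.

Put $p=n^{-2/c}$, and include each variable in a set $W$ independently with probability $p$. Say that a vector *survives* if one of its new $j$-conjunctions uses only variables from $W$. By Lemma 1 and (2), the expected number of survivors is at most $2\binom njp^j$.

Now fix one vector and $L$ of its new conjunctions. They are satisfied by the same vector, so their variable sets are distinct. Let $\mathcal F$ be the family of these sets, and let $X$ count the members of $\mathcal F$ contained in $W$. For each $I\in\mathcal F$,
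$$\sum_{J\in\mathcal F}p^{c|J\setminus I|}\le\sum_{i\ge0}\binom ji\binom{n-j}in^{-2i}\le\sum_{i\ge0}4^{-i}<2 .$$
Hölder's inequality gives $\sum_{J\in\mathcal F}p^{|J\setminus I|}\le2L^{1-1/c}$. Consequently
$$\mathbb E X=Lp^j,\qquad \mathbb E X^2=p^j\sum_{I,J\in\mathcal F}p^{|J\setminus I|}\le2p^jL^{2-1/c}.$$
The vector thus survives with probability at least $(\mathbb EX)^2/\mathbb EX^2\ge p^jL^{1/c}/2$. Summing over the vectors gives $Mp^jL^{1/c}/2\le2\binom njp^j$. □

## 4 Exclusion dimension

A set of vectors is a *specifying set* for $f$ if at most one $k$-projective function agrees with $f$ on it. The *exclusion dimension* $XD(k\text{-PDNF}_n)$ is the maximum, over $f\notin k\text{-PDNF}_n$, of the smallest size of a specifying set for $f$ [1].

Call $k$-projective functions $f_1,\dots,f_M$ a *star* with *center* $f$ if $f$ is not $k$-projective and, at every vector, at most one $f_i$ differs from $f$.

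**Proposition 4** *If there is a star of size $M$, then $XD(k\text{-PDNF}_n)\ge M-1$. Moreover, identifying a member of the star requires $M-1$ membership and proper equivalence queries in the worst case.*

**PROOF.** Each $f_i$ differs from $f$ somewhere, so the $f_i$ are distinct. On any $M-2$ vectors at least two of them agree with $f$, which proves the first claim. For the second, answer all queries as if the target were $f$. Every proper equivalence query receives a counterexample, and each answer eliminates at most one $f_i$. □

**Theorem 5** *Let $1\le k\le n-2$. The following hold with absolute constants.*

*(a)* $XD(k\text{-PDNF}_n)\le\binom nk+n+1$.

*(b)* $XD(k\text{-PDNF}_n)=\Omega(\binom nk)$.

*(c) If $k\ge3$, then* $XD(k\text{-PDNF}_n)\ge(1-O(k^2n^{-1/3}))\binom nk$.

**PROOF.** *(a)* Suppose $f$ is not $k$-projective. After complementing variables, we may assume that $\mathbf 0$ is deviant. Let $U$ be the set of coordinates whose unit vectors are true. For a $k$-set $I$, let $Q_I$ be the cube of vectors supported in $U\setminus I$. As $\mathbf 0$ is deviant, we can choose a vector $\mathbf y_I$ in the symmetric difference of $Q_I$ and $T(f)\cap T(\bar x_I)$.

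Suppose a $k$-projective $g$ agrees with $f$ on $\mathbf 0$ and on the unit vectors. Then $T(g)\cap T(\bar x_I)$ is a cube for some $I$. A cube containing $\mathbf 0$ is determined by its unit vectors, so this cube is $Q_I$. Hence $g(\mathbf y_I)\ne f(\mathbf y_I)$. Thus $\mathbf 0$, the unit vectors and the $\mathbf y_I$ form a specifying set.

*(b)* For $k\le n-2$ some function is not $k$-projective [11, Proposition 8], so the exclusion dimension is at least 1. It therefore suffices to find a star of size $\Omega(B)$ when $n\ge48$. We construct a center $f$ with $f(\mathbf 0)=1$ and the following properties.

1. Every nonzero true vector has weight at least 2 and is isolated by a projection.
2. Every projection satisfied by $\mathbf 0$ is satisfied by a nonzero true vector.

A cube containing $\mathbf 0$ and another vector contains a unit vector, so these properties make $\mathbf 0$ deviant. If the removal of one nonzero true vector leaves $\mathbf 0$ isolated, the resulting function is $k$-projective. All functions obtained in this way form a star.

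For $k\ge n/2$, let the nonzero true vectors be those of weight $n-k$. Each is isolated by any projection it satisfies that includes all of its $n-k\le k$ ones. Each $\bar x_I$ with $|I|=k$ is satisfied by exactly one of them. This gives a star of size $B$.

For $k<n/2$, put $b=\lceil n/(16k)\rceil$, $m=n-b-2$ and $S=\{3,\dots,b+2\}$. Note that $m\ge k+2$ and $S\subseteq[m]$. Name the variables $x_1,\dots,x_m$, $z$, $y_0$ and $y_i$ for $i\in S$. The nonzero true vectors are listed in the table. There $I$ ranges over the $k$-subsets of $\{2,\dots,m\}$ that meet $S$, and $i(I)=\min(I\cap S)$. Also, $1\le p\le k$, and $J$ ranges over the $(k-p)$-subsets of $\{p+2,\dots,m\}$.

| Vector | Indices of the $x$-variables equal to 0 | Other variables equal to 1 |
|---|---|---|
| $\mathbf a_0$ | $[m]\setminus S$ | $z,\ y_0$ |
| $\mathbf a_I$ | $\{1\}\cup I$ | $z,\ y_{i(I)}$ |
| $\mathbf b_{p,J}$ | $[p-1]\cup\{p+1\}\cup J$ | none |

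All these vectors have weight at least 2. The vector $\mathbf a_0$ is isolated by any projection it satisfies that includes $y_0$. The vector $\mathbf a_I$ is isolated by $y_{i(I)}\bar x_{I\setminus\{i(I)\}}$, and $\mathbf b_{1,J}$ by $x_1\bar x_J$. For $p\ge2$, the vector $\mathbf b_{p,J}$ is isolated by
$$\bar z\,\bar x_{[p-2]}\,x_p\,\bar x_J .$$
Indeed, $\bar z$ excludes the $\mathbf a$-vectors, and $\bar x_{[p-2]}$ excludes every $\mathbf b_{p',J'}$ with $p'\le p-2$. The literal $x_p$ excludes $\mathbf 0$ and the cases $p'=p-1$ and $p'>p$. Then $\bar x_J$ forces $J'=J$. This proves property 1.

For property 2, take a projection consisting of negative literals, and let $W$ be the set of indices of its $x$-variables. Suppose first that $|W|<k$, and let $p$ be the least index outside $W$. Then $p\le k$, and at most $k-p$ elements of $W$ exceed $p$. So some $\mathbf b_{p,J}$ satisfies the projection. If $|W|=k$ and $W\cap S=\emptyset$, use $\mathbf a_0$. In the remaining case use some $\mathbf a_I$ with $I\supseteq W\setminus\{1\}$.

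Now let $I\subseteq\{3,\dots,m\}$ be a $k$-set meeting $S$. Each $\mathbf b_{p,J}$ has exactly $k$ zeros among the $x$-variables, at least one of them at $x_1$ or $x_2$. Hence the only true vectors satisfying $\bar x_I$ are $\mathbf 0$ and $\mathbf a_I$, and removing $\mathbf a_I$ gives a member of the star.

Put $w=2b+4\le n/(8k)+6\le n/4$. There are $b\binom{n-w}{k-1}$ such sets with $|I\cap S|=1$. Using $1-t\ge\exp(-2t)$ for $0\le t\le2/3$, we get
$$\frac{b\binom{n-w}{k-1}}B=\frac{bk}n\prod_{i=1}^{w-1}\Bigl(1-\frac{k-1}{n-i}\Bigr)\ge\frac1{16}\exp\Bigl(-\frac{8kw}{3n}\Bigr)\ge\frac{\exp(-9)}{16}.$$

*(c)* We may assume $k^2\le\delta n^{1/3}$ for a small absolute constant $\delta$, since otherwise the claim is vacuous. The variables will be the inputs and gates of a circuit of fan-in two. The circuit is built so that no $k$ of them can certify that the input is zero. This idea comes from circuits that are private against probing [7].

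Put $m=\lceil n^{2/3}\rceil$, and arrange the inputs in a matrix with $m$ rows and $k+1$ columns. For each row $u$, use $k$ gates to compute the disjunction $y_u$ of that row. For each column, use a separate subcircuit to test that the column is all zero or has at most $2k$ zeros. Every symmetric function of $m$ bits has a circuit of size $O(m)$ [14, Chapter 3], so we have used $O(km)$ variables.

Let $N=n-O(km)$ be the number of remaining variables. Choose a simple graph $G$ on the rows with $N$ edges and maximum degree $\Delta\le2\lceil n/m\rceil$; a subgraph of a circulant graph will do. For each edge $uv$, add a gate $x_{uv}=y_u\vee y_v$.

Call a vector in $\{0,1\}^n$ *valid* if every gate variable has the correct value and all column tests output 1. Each of these conditions involves at most three variables. Since $k\ge3$, the invalid vectors are the true vectors of a disjunction $\varphi_0$ of $k$-conjunctions. Let $\mathbf w_0$ be the valid vector with zero input matrix, and define $f$ by $T(f)=T(\varphi_0)\cup\{\mathbf w_0\}$.

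We claim that $\mathbf w_0$ is deviant. Let $\rho$ be a projection it satisfies. Each variable of $\rho$ is computed from at most two rows or from one column. Mark these rows and columns, so that at most $2k$ rows and $k$ columns are marked. In one unmarked column, set the entries in unmarked rows to 1. Set all other inputs to 0.

The resulting vector $\mathbf w$ is valid and satisfies $\rho$. It differs from $\mathbf w_0$ because $m>2k$, so $f(\mathbf w)=0$. Choose two edge variables outside $\rho$. Flipping either one in $\mathbf w$ gives an invalid vector, which lies in $T(f)\cap T(\rho)$. Any cube containing these two vectors contains $\mathbf w$. This proves the claim.

For each induced matching $I$ of $k$ edges in $G$, define the $k$-PDNF
$$\varphi_I=\varphi_0\vee\bigwedge_{uv\in I}\bar x_{uv}. \tag{3}$$
The added term is satisfied by $\mathbf w_0$. So $\varphi_I$ can differ from $f$ only at a valid vector $\mathbf w\ne\mathbf w_0$ that satisfies this term. Such a vector has a nonzero column, and hence $y_u=0$ for at most $2k$ rows $u$. These rows must be exactly the endpoints of $I$. Since the matching is induced, $\mathbf w$ determines $I$. Thus the $\varphi_I$ form a star.

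When the edges of an induced matching are chosen one at a time, each choice rules out at most $2\Delta^2$ edges. The size of the star is therefore at least
$$\frac{(N-2k\Delta^2)^k}{k!}\ge\bigl(1-O(kn^{-1/3})\bigr)^k\frac{n^k}{k!}\ge\bigl(1-O(k^2n^{-1/3})\bigr)B .$$
Proposition 4 completes the proof. □

## 5 Proper learning of $k$-PDNF

The next algorithm keeps, for each projection, the smallest cube containing its known true vectors. The same bookkeeping appears in the algorithm of Hellerstein, Kletenik, Sellie and Servedio [6], whose hypotheses are unrestricted DNF. Here membership queries are used to make every hypothesis projective.

**Theorem 6** *The class $k\text{-PDNF}_n$ can be learned with at most $\binom n{\le k+1}+2^k\binom nk+1$ membership and proper equivalence queries, in time polynomial in $n$ and $2^k\binom nk$.*

**PROOF.** For each projection $\rho$, let $Q_\rho$ be the smallest cube containing the true vectors found so far that satisfy $\rho$. It is empty if there are none. Initially every projection is *live*. When a false vector $\mathbf x$ is found, every $\rho$ with $\mathbf x\in Q_\rho$ is killed.

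Repeat the following step. If there are live $\rho,\sigma$ and a vector
$$\mathbf x\in(Q_\rho\cap T(\sigma))\setminus Q_\sigma,$$
ask a membership query at $\mathbf x$. Such a vector is found by comparing the literals of the cubes. Otherwise, ask an equivalence query with the union of the nonempty $Q_\rho$ over live $\rho$. This union meets $T(\sigma)$ in exactly $Q_\sigma$ for every live $\sigma$, so the query is proper.

By (1), a projection $\rho$ of the target always satisfies $Q_\rho\subseteq T(\rho t_\rho)$, so it is never killed. Every false vector found lies in $Q_\rho$ for some live $\rho$. Hence at most $2^kB$ false vectors are found.

Every true vector $\mathbf x$ found lies in $T(\sigma)\setminus Q_\sigma$ for some $\sigma$. For a membership query this holds by construction. For a counterexample, take a target projection satisfied by $\mathbf x$. We can therefore extend $\sigma$ to a $(k+1)$-conjunction that is true at $\mathbf x$ and false on $Q_\sigma$. No earlier true vector satisfies this conjunction. By Lemma 1, at most $\binom n{\le k+1}$ true vectors are found. □

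If $2^k(k+1)\le n$, the bound is $O(D)$, and this is optimal. Indeed, Theorem 12 below shows that the class has VC-dimension $\Omega(D)$. The number of membership and arbitrary equivalence queries needed to learn a class is at least a constant times its VC-dimension [9].

A close initial formula does not bring the number of proper queries down to $\operatorname{polylog}(n)$.

**Corollary 7** *For $3\le k\le n-2$ there is a $k$-PDNF $\varphi_0$ such that identifying a target obtained from $\varphi_0$ by adding one term $\rho\cdot\top$ requires $(1-O(k^2n^{-1/3}))\binom nk$ membership and proper equivalence queries.*

**PROOF.** Apply Proposition 4 to the star (3). □

## 6 Revising $k$-PDNF

Let the initial and target formulas be
$$\varphi_0=\bigvee_{\rho\in R_0}\rho\,t^0_\rho,\qquad\varphi=\bigvee_{\rho\in R}\rho\,t_\rho ,$$
and put $t^0_\rho=\top$ for $\rho\notin R_0$. The numbers of added and deleted terms are $a=|R\setminus R_0|$ and $d=|R_0\setminus R|$. For $\rho\in R$, the numbers of added and deleted literals are $s_\rho=|t_\rho\setminus t^0_\rho|$ and $r_\rho=|t^0_\rho\setminus t_\rho|$. Let $s$ and $r$ be their sums over $R$. The *revision distance* of [11] is
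$$e=a+d+s+r .$$

**Theorem 8** *Fix $0<\varepsilon<1$ and let $k\le n^{1-\varepsilon}$. There is a deterministic revision algorithm that is given $\varphi_0$ but not $e$, takes time $2^k\binom nk n^{O(1)}$ per round, and makes $O(D)$ mistakes on every $k$-PDNF target. If $1\le e\le D$, its number of mistakes is*
$$O\Bigl(e+s\log\min\Bigl\{2n,\frac{2D}e\Bigr\}+a\log\frac{2D}e\Bigr), \tag{4}$$
*and in particular $O(e\log(2D/e))$. The constants depend only on $\varepsilon$.*

### 6.1 The algorithm

We first describe a procedure with an integer parameter $L\ge0$. Put $L'=4(k+1)L$. Let $\mu$ and $\nu$ be the largest powers of two such that
$$\mu\le\frac1{4L'+4},\qquad\nu\le\frac1{2\min\{L,n\}+2}.$$

The procedure keeps the set $P$ of its false negatives and a set of *live* projections. It also keeps a weight $u_\rho$ for every projection $\rho$, and a weight $w_{\rho,\ell}$ for every projection $\rho$ and literal $\ell$. When an instance $\mathbf x$ arrives, it computes three sets:

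- $U$, the $(k+1)$-conjunctions satisfied by $\mathbf x$ and by no member of $P$;
- $A$, the live projections satisfied by $\mathbf x$;
- $F$, the projections $\rho\in A$ with $\sum_{\ell:\,\ell(\mathbf x)=0}w_{\rho,\ell}<1$.

It then acts as in Figure 1. Rules 1 and 2 are the filters.

> **Initialization.** $P=\emptyset$, and all projections are live. Set $u_\rho=1$ if $\rho\in R_0$, and $u_\rho=\mu$ otherwise. Set $w_{\rho,\ell}=1$ if $\ell\in t^0_\rho$. For any other $\ell$, set $w_{\rho,\ell}=0$ if its variable occurs in $\rho$, and $w_{\rho,\ell}=\nu$ if not.
>
> **Rule 1.** If $|U|>L$, predict 0.
>
> **Rule 2.** Otherwise, if $|A|>L'$, predict 1. On a mistake, kill each $\rho\in A$ that is not a subconjunction of a member of $U$.
>
> **Rule 3.** Otherwise, predict 1 if and only if $\sum_{\rho\in F}u_\rho\ge1$.
> On a false negative, double $u_\rho$ for each $\rho\in F$.
> On a false positive, for each $\rho\in F$, replace $u_\rho$ by $\max\{u_\rho/2,\mu\}$ and double every $w_{\rho,\ell}$ with $\ell(\mathbf x)=0$.
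>
> **Clearing.** After any false negative, add $\mathbf x$ to $P$, and set $w_{\rho,\ell}=0$ whenever $\rho(\mathbf x)=1$ and $\ell(\mathbf x)=0$.

Fig. 1. The procedure FilterRev$(\varphi_0,L)$.

**Lemma 9** *If $c$ is a positive integer and $3(k+1)\le n^{1-2/c}$, then Rules 1 and 2 together make at most $12D(L+1)^{-1/c}$ mistakes.*

**PROOF.** The mistakes of Rule 1 are added to $P$. So in their sequence every vector has at least $L+1$ new $(k+1)$-conjunctions. By Lemma 3 there are at most $4D(L+1)^{-1/c}$ of them.

Suppose Rule 2 makes $M$ mistakes. In each of them $|U|\le L$, so at most $(k+1)L$ members of $A$ are spared, and more than $3(k+1)L$ are killed. Call a killed projection *old* if it was satisfied by an earlier mistake of Rule 2. It must have been spared on that occasion. As a projection is killed only once, at most $M(k+1)L$ old projections are killed altogether.

Thus at least $M/2$ of the mistakes kill at most $2(k+1)L$ old projections. Each of these kills more than $(k+1)L\ge L$ projections that are not old. Lemma 3, applied to this subsequence with $j=k$, gives $M\le8B(L+1)^{-1/c}$. Finally, $B\le D$ because $3(k+1)\le n$. □

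**Lemma 10** *Let $a^*=\min\{a,\binom n{\le k}\}$. For every $k<n$, the number of mistakes made by Rule 3 is at most*
$$14e+25s\log(1/\nu)+5a^*\log(1/\mu).$$
*If $L=0$, Rule 3 makes no mistakes.*

**PROOF.** Only weights smaller than 1 are doubled, so every nonzero weight is a power of two not exceeding 1. If $\rho\in R$ and $\ell\in t_\rho$, then by (1) no true vector satisfies $\rho\bar\ell$. Hence such a weight $w_{\rho,\ell}$ is never cleared.

Fix $R^*$ as in Corollary 2. Its terms are satisfiable, and $|R^*\setminus R_0|\le a^*$. Suppose a false vector $\mathbf x$ satisfies some $\rho\in R^*$. Then $\mathbf x$ falsifies a literal $\ell\in t_\rho$. The variable of $\ell$ does not occur in $\rho$, since $\rho t_\rho$ is satisfiable. It follows that $\rho\bar\ell\in U$, and so *no member of $R^*$ is ever killed*.

In particular, $A$ meets $R^*$ whenever the instance is true. If $L=0$, Rule 3 is reached only when $A=\emptyset$, and its prediction 0 is then correct.

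*Mistakes of a single projection.* Fix $\rho\in R^*$. Let $p_\rho$ count the false positives of Rule 3 with $\rho\in F$. Let $q_\rho$ count the false negatives of Rule 3 with $\rho\in A\setminus F$.

In a round counted by $p_\rho$, the instance falsifies some $\ell\in t_\rho$ whose variable is outside $\rho$. The weight $w_{\rho,\ell}$ never decreases, and it is less than 1 because $\rho\in F$. So $\ell$ is an added literal, whose weight started at $\nu$. This weight is doubled in the round. Therefore
$$p_\rho\le s_\rho\log(1/\nu). \tag{5}$$

Let $Z$ be the sum of those weights $w_{\rho,\ell}$ that exceed $\nu$ and have $\ell\notin t_\rho$. Initially $Z=r_\rho$. It increases only in rounds counted by $p_\rho$, and by less than 2 in each.

In a round counted by $q_\rho$, the literals falsified by the instance lie outside $t_\rho$ and have total weight at least 1. If such a literal $\ell$ has weight exactly $\nu$, then its variable is outside $\rho$ and its weight has never been cleared. Hence $\rho\bar\ell\in U$. There are at most $\min\{L,n\}$ literals of this kind, and their total weight is at most $1/2$. Clearing thus decreases $Z$ by at least $1/2$. Since $Z\ge0$,
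$$q_\rho\le2r_\rho+4p_\rho. \tag{6}$$

*False negatives.* Let Rule 3 make $M^+$ false negatives. In each of them some $\rho\in R^*$ belongs to $A$. Either the round is counted by $q_\rho$, or $u_\rho$ is doubled. The weight $u_\rho$ is halved at most $p_\rho$ times and never exceeds 1. So it is doubled at most $p_\rho$ times if $\rho\in R_0$, and at most $p_\rho+\log(1/\mu)$ times otherwise. By (5) and (6),
$$M^+\le\sum_{\rho\in R^*}(p_\rho+q_\rho)+a^*\log(1/\mu)\le2r+5s\log(1/\nu)+a^*\log(1/\mu). \tag{7}$$

*False positives.* Call $\rho$ *intact* if $\rho\in R\cap R_0$ and $t_\rho=t^0_\rho$. The literals of $t_\rho$ then keep weight 1, so an intact projection belongs to $F$ only when the instance is true.

Let $\Psi=\sum(u_\rho-\mu)$, where the sum is over all projections that are not intact. Then $\Psi\ge0$ always. Initially $\Psi\le e$, because every member of $R_0$ that is not intact accounts for an edit. A false negative of Rule 3 increases $\Psi$ by less than 1. A false positive of Rule 3 decreases it by at least
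$$\sum_{\rho\in F}(u_\rho/2-\mu)\ge\frac12-L'\mu\ge\frac14 .$$
Nothing else changes $\Psi$. Rule 3 therefore makes at most $4e+4M^+$ false positives. Together with (7) and $r\le e$, this proves the lemma. □

**PROOF of Theorem 8.** Put $c=\lceil4/\varepsilon\rceil$. If $n$ is bounded in terms of $\varepsilon$, memorizing the instances suffices. So assume that $n$ is large enough that
$$3(k+1)\le n^{1-2/c}\qquad\text{and}\qquad\frac D{2B}=\frac{n-k}{2(k+1)}\ge n^{\varepsilon/2}.$$

The algorithm has one phase for each power of two $M<D$, taken in increasing order. Phase $M$ runs a fresh copy of FilterRev with $L=\lfloor(24D/M)^c\rfloor$, and ends once that copy has made more than $M$ mistakes. If all phases end, the algorithm runs a fresh copy with $L=0$ forever.

By Lemmas 9 and 10, this last copy makes at most $12D$ mistakes. The total is therefore always $O(D)$. The state can be kept in tables with $O(n2^kB)$ entries of $O(n)$ bits each, which gives the time bound.

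Now let $1\le e\le D$, and let $H$ be the expression inside the $O(\cdot)$ in (4). Consider a phase with $M\ge e$. By Lemma 9 the filters make at most $M/2$ mistakes in it. Moreover,
$$\log(1/\nu)=O(\log\min\{2n,2D/e\}),\qquad\log(1/\mu)=O(\log(2D/e)+\log n).$$
By (2) with $p=1$ we have $a^*\le2B$. Hence, if $a^*>0$,
$$\frac\varepsilon2\,a^*\log n\le a^*\log\frac D{a^*}=a^*\log\frac De+a^*\log\frac e{a^*}\le a\log\frac De+e .$$
Lemma 10 now shows that Rule 3 makes $O(H)$ mistakes in the phase.

So there is a constant $C\ge1$ such that a phase with $M\ge CH$ never ends. If there is such a phase, the phases up to the first one make $O(H)$ mistakes in total. If there is none, then $D\le2CH$, and the bound $O(D)$ suffices. □

**Remark 11** For arbitrary $k<n$ one may take $L=D$, so that the filters never apply. Lemma 10 then gives $O(e+s\log n+a\log(nB))$ mistakes, which is $O(ek\log(2n/k))$. Thus the bound of [11] is recovered or improved for every $k<n$.

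### 6.2 A matching lower bound

If a class shatters $V$ vectors, then labeling them at random forces $V/2$ expected mistakes on every learner, even a randomized one with unlimited time. The next theorem therefore shows that $O(e\log(2D/e))$ is optimal for $e\le D$, and that $O(D)$ is optimal for $e\ge D$.

The proof adapts Littlestone's shattering construction for monotone DNF [8] and the formulas counted in [11, Proposition 5]. The parameters are chosen so that no factor depending on $k$ is lost.

**Theorem 12** *Fix $0<\varepsilon<1$, and let $k\le n^{1-\varepsilon}$ and $1\le e\le D$. There is a $k$-PDNF $\varphi_0$ such that the $k$-PDNF formulas within distance $e$ of $\varphi_0$ shatter $\Omega(e\log(2D/e))$ vectors. The constant depends only on $\varepsilon$.*

**PROOF.** The empty formula and a formula $\rho\cdot\top$ shatter one vector, so we may assume that $n$ is large. Put $q=\lfloor n/(k+1)\rfloor$. Then $q\ge4$ and $\log q=\Omega(\log n)$.

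If $k'\ge1$ and $n'\ge k'q$, then
$$\binom{n'}{k'}\le\frac{3n'}{k'}\binom{n'-q}{k'-1}. \tag{8}$$
Indeed, $\binom{n'-1}{k'-1}/\binom{n'-q}{k'-1}$ is the product of the $k'-1$ factors $1+(q-1)/(n'-q-i)$, for $0\le i\le k'-2$. Each factor is at most $1+1/(k'-1)$.

A group of at least $2^h$ variables has $h$ *test assignments*, defined as follows. Label the variables by strings in $\{0,1\}^h$, using every string. The $i$th test assignment gives each variable the $i$th bit of its label. By choosing one variable of the group, we can realize any $h$ values on these assignments.

Let $N_j=\binom{n-jq}{k-j}$ for $0\le j\le k$. Then $N_0=B\ge D/n$ and $N_k=1$, and (8) gives $N_j\le3nN_{j+1}$ for $j<k$.

*Case 1: $e\le N_1$.* Let $j\le k$ be largest with $e\le N_j$. Then $e\ge N_{\min\{j+1,k\}}\ge B/(3n)^{j+1}$, so $\log(2D/e)=O(j\log n)$.

Reserve $j$ disjoint groups of $q$ variables, and call the other variables *address variables*. Fix $e$ distinct $(k-j)$-sets $J$ of address variables. For each $J$, form a projection from $x_J$ and one freely chosen variable of each group. The disjunction of these projections is a $k$-PDNF at distance $e$ from the empty formula.

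For each $J$, each group and each of its $\lfloor\log q\rfloor$ test assignments, form a vector as follows. Exactly the address variables in $J$ are 1, the group receives the test assignment, and all other groups are set to 1. The value of the formula on this vector is the value of the variable chosen for $J$ in that group. These $ej\lfloor\log q\rfloor=\Omega(e\log(2D/e))$ vectors are therefore shattered.

*Case 2: $e>N_1$.* Now $D/e\le3n^2$. Reserve $q$ variables, let the others be address variables, and put $N=\binom{n-q}k$. By (8), $D\le6qN$.

Let $\varphi_0$ have one term for each $k$-set $J$ of address variables. Its projection is $x_J$, and its conjunction consists of the negations of all other address variables. A vector satisfying this term satisfies no other projection of $\varphi_0$. Hence $\varphi_0$ is a $k$-PDNF, and it remains one when reserved variables are added to its terms.

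Suppose first that $e\le Nq/4$, and put
$$h=\bigl\lfloor\log\min\{q,\ Nq/(2e)\}\bigr\rfloor\ge1 .$$
Since $2D/e\le\min\{6n^2,\,12Nq/e\}$, we have $h=\Omega(\log(2D/e))$. Form $\lfloor q/2^h\rfloor$ disjoint groups of $2^h$ reserved variables. There are at least $Nq/2^{h+1}\ge e$ pairs consisting of a set $J$ and a group. Fix $e$ of them, and for each add one freely chosen variable of the group to the term of $J$. The resulting formula is at distance $e$ from $\varphi_0$.

For each fixed pair, form $h$ vectors as in Case 1, with all reserved variables outside the group set to 1. These $eh$ vectors are shattered.

Finally, if $e>Nq/4$, use the same construction with $\lfloor Nq/4\rfloor$ edits. It shatters $\Omega(D)$ vectors, and $e\log(2D/e)=O(D)$. □

## 7 Concluding Remarks

Theorems 8 and 12 determine the worst-case number of mistakes in revising $k$-PDNF, up to a constant factor, at every distance and for all $k\le n^{1-\varepsilon}$. The exponent in Lemma 3 deteriorates as $k$ approaches $n$, and we do not know the optimal bound at all distances when $k=n^{1-o(1)}$.

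Theorem 5 gives the order of the exclusion dimension for all $k\le n-2$, and its leading constant for $3\le k=o(n^{1/6})$. The leading constants for $k=1$ and $k=2$ remain open. It is also open whether the term $2^k\binom nk$ in Theorem 6 is needed when $k$ is much larger than $\log n$.
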